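# A Note on Adding and Removing a Null Dimension for the von Mises-Fisher Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a von Mises-Fisher (VMF) sample with unknown mean direction and known concentration $\kappa$ can be given an extra "null" dimension exactly, but that removing one can cost half of the concentration. We determine the optimal loss up to a vanishing relative error as $d+\kappa\to\infty$, and find a phase transition at $\kappa=d/\sqrt2$. We also give the sharp constants for the effect of a null dimension on the Kullback-Leibler (KL) divergence.

## 1 Introduction

The VMF distribution $M_d(\mu,\kappa)$ is the standard model for a noisy direction on the sphere $S^{d-1}$ [8]. Diethe [3] studied its KL-divergence for odd $d$, and suggested in a footnote that even $d$ be handled by adding a null dimension. This replaces $M_d(\mu,\kappa)$ by $M_{d+1}(\bar\mu,\kappa)$, where $\bar\mu=(\mu,0)$. We ask whether the two are really interchangeable: can a sample from one be turned into a sample from the other without knowing $\mu$?

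The answer depends on the direction. The KL-divergences always agree up to a factor $1+O(1/d)$ (Theorem 1), and a null dimension can be added at no cost (Theorem 2). Our main result is that removing it leaves only a fraction of the concentration (Theorem 3). Asymptotically this fraction is $1$ for $\kappa\le d/\sqrt2$, and it decreases to $1/2$ as $\kappa/d\to\infty$. For fixed $d$ and large $\kappa$ we find the optimal concentration up to an additive $o(1)$ (Theorem 4).

The question is one of comparing experiments in the sense of Blackwell [2, 11]. Few exact comparisons are known, and Lou, Bresler and Pananjady [7] give a recent account together with constructions from signed kernels. We know of no earlier comparison between VMF families of different dimensions. The exact KL-divergence is given in [6]. We do not use the formulas of [3], which take the mean of the distribution to be $\mu$. We do use the representation of the VMF distribution as an exit law of Brownian motion with drift [5, 10], and Duffin's potential theory for $\Delta u=u$ [4].

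## 2 Preliminaries

### 2.1 Definitions

Throughout, $d\ge2$, $m=d/2$, and $\sigma_d$ is the uniform probability measure on $S^{d-1}$. Standard facts about the Bessel functions $I_j,J_j,K_j$ can be found in [9]. The functions $g_j(s)=s^{-j}K_j(s)$ satisfy
$$g_j'=-s\,g_{j+1},\qquad s^2g_{j+1}=g_{j-1}+2j\,g_j,\qquad g_j(s)\sim\sqrt{\pi/2}\;s^{-j-1/2}e^{-s}\quad(s\to\infty).\tag{1}$$
As $s\to0$ we have $s^dg_m(s)\to\gamma:=2^{m-1}\Gamma(m)$ and $g_{m-2}(s)=O(s^{2-d})$. For $g_j$ viewed as a radial function on $\mathbb R^d$, (1) gives
$$(\Delta-1)g_j=(2j+2-d)\,g_{j+1}.\tag{2}$$

We will compare ratios of Bessel functions with
$$\beta(s)=\frac{m+\sqrt{m^2+s^2}}{s},\qquad\text{for which}\quad \beta-\frac1\beta=\frac ds,\qquad 1+\frac ms\le\beta\le1+\frac ds.\tag{3}$$
Note that $\beta(s)$ decreases and $s\beta(s)$ increases.

The ratio $\rho_j=K_{j+1}/K_j=-g_j'/g_j$ increases with $j$, because $K_j(s)=\int_0^\infty e^{-s\cosh t}\cosh(jt)\,dt$ is log-convex in $j$. The recurrence $\rho_j-1/\rho_{j-1}=2j/s$ therefore gives $2j/s\le\rho_j-1/\rho_j\le(2j+2)/s$. Since $x-1/x$ has slope at least one,
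$$|\rho_j(s)-\beta(s)|\le 2/s\qquad(j=m-1,\ m).\tag{4}$$

### 2.2 The VMF distribution

With respect to $\sigma_d$, the density of $M_d(\mu,\kappa)$ is $e^{\kappa\mu\cdot x}/Z_d(\kappa)$, where
$$Z_d(s)=\gamma\,s^{1-m}I_{m-1}(s)\sim\frac{\gamma}{\sqrt{2\pi}}\,s^{-(d-1)/2}e^{s}\quad(s\to\infty).\tag{5}$$
The mean is $A_d(\kappa)\mu$, where $A_d=Z_d'/Z_d=I_m/I_{m-1}\in(0,1)$. The variance of $\mu\cdot x$ is $A_d'(\kappa)$, and
$$A_d'=1-A_d^2-(d-1)A_d/s>0.\tag{6}$$
By Amos [1], $A_d(s)$ lies between the values of $(\sqrt{k^2+s^2}-k)/s$ at $k=m$ and $k=m-1$. Hence
$$\beta(s)\le A_d(s)+d/s\le\beta(s)+1/s.\tag{7}$$

We say that a family $(p_\mu)$ **converts** to a family $(q_\mu)$ if a single Markov kernel sends $p_\mu$ to $q_\mu$ for every $\mu\in S^{d-1}$. In either dimension, the law with direction $\mu$ is at most $e^{2\kappa}$ times the law with direction $-\mu$, and this constant is optimal. Kernels preserve such inequalities, so no conversion between our families can increase the concentration.

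### 2.3 The Poisson kernel

Let $P_b(z,y)$, for $|z|<b$ and $y\in S^{d-1}$, be the Poisson kernel of $\Delta u=u$ in the ball of radius $b$. It is positive and continuous, and every solution that is continuous on the closed ball satisfies $u(z)=\int P_b(z,y)u(by)\,\sigma_d(dy)$. For $r<b$ put
$$\ell_{b,r}(y,x)=Z_d(b)P_b(rx,y)/Z_d(r).\tag{8}$$
This depends only on $x\cdot y$. Taking $u(z)=Z_d(|z|)$ shows that it is a transition density. Taking $u(z)=e^{\mu\cdot z}$ shows that it converts $M_d(\mu,b)$ to $M_d(\mu,r)$. We call this operation **lowering** from $b$ to $r$.

**Lemma 1.** *Let $s=|z-by|$, $\lambda=b^{d-2}/\gamma$, and*
$$h(z,y)=\lambda(b^2-|z|^2)g_m(s),\qquad H(z,y)=h(z,y)+\lambda g_{m-2}(s).$$
*Then $h\le P_b\le H$, and*
$$P_b(z,y)=H(z,y)-\lambda\int P_b(z,\xi)\,g_{m-2}(b|\xi-y|)\,\sigma_d(d\xi).\tag{9}$$

*Proof.* Using (1), (2) and $2z\cdot(z-by)=s^2-(b^2-|z|^2)$,
$$\lambda^{-1}(\Delta-1)h=-2d\,g_m+4z\cdot(z-by)g_{m+1}+2(b^2-|z|^2)g_{m+1}=2g_{m-1}.$$
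So $h$ is a subsolution, and by (2), $H$ is a solution.

Let $\phi\ge0$ be continuous on $S^{d-1}$. The kernel $h$ is the classical Poisson kernel multiplied by the continuous factor $s^dg_m(s)/\gamma$, which equals $1$ at $s=0$. Hence $\int h(z,y)\phi(y)\,\sigma_d(dy)\to\phi(\xi)$ as $z\to b\xi$, and the maximum principle gives $h\le P_b$.

Since $g_{m-2}(s)=O(s^{2-d})$, the integral $\int g_{m-2}(|z-by|)\phi(y)\,\sigma_d(dy)$ is continuous on the closed ball. Representing the solution $\int H\phi\,d\sigma_d$ by its boundary values gives (9), and hence $P_b\le H$. ∎

## 3 Adding a Null Dimension

Write $\mathrm{KL}_d$ for the divergence $\mathrm{KL}(M_d(\mu_q,\kappa_q)\,\|\,M_d(\mu_p,\kappa_p))$, and $\mathrm{KL}_{d+1}$ for the same quantity after a null dimension is added to both distributions.

**Theorem 1.** *For any two distinct VMF distributions,*
$$\frac d{d+1}<\frac{\mathrm{KL}_{d+1}}{\mathrm{KL}_d}<\frac d{d-1}.$$
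*Both constants are optimal, even for the uniform prior $\kappa_p=0$.*

*Proof.* Put $\theta=\kappa\mu\in\mathbb R^d$ and $v=\theta_p-\theta_q$. For $D=d,d+1$ we have an exponential family in $\theta$, so
$$\mathrm{KL}_D=\int_0^1(1-t)\,v\cdot\mathcal I_D(\theta_q+tv)v\,dt,$$
where $\mathcal I_D$ is the Hessian of $\log Z_D(|\theta|)$. At $s=|\theta|>0$ its radial eigenvalue is $A_D'(s)$ and its other eigenvalues are $A_D(s)/s$. It suffices to compare these.

Let $A=A_d$ and $B=A_{d+1}$. By (6) and its derivative, each function $y$ below solves $y'+(p+k/s)y=F$.

| $y$ | $p$ | $k$ | $F$ |
|---|---|---|---|
| $y_1=s/d-A$ | $0$ | $d-1$ | $A^2$ |
| $y_2=A-B$ | $A+B$ | $d-1$ | $B/s$ |
| $y_3=(d+1)B-dA$ | $B$ | $d$ | $d\,(y_1/s+Ay_2)$ |
| $y_4=A/s-A'$ | $0$ | $d$ | $2AA'$ |
| $y_5=1-2sy_2$ | $A+B$ | $d-\frac32$ | $(d-\frac32)/s$ |
| $y_6=dA'-(d-1)B'$ | $2A$ | $d-1$ | $(d-1)(B'y_5/s+d\,y_2/s^2)$ |
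| $y_7=(d+1)B'-dA'$ | $2B$ | $d$ | $d\,(2A'y_2+y_3/s^2+y_4/s)$ |

In each row $s^k\exp(\int_0^sp)\,y$ vanishes at $0$, so $F>0$ implies $y>0$. Going down the table, all seven functions are positive. Thus $\frac d{d+1}<B/A<1$ and $\frac d{d+1}<B'/A'<\frac d{d-1}$, which proves the inequalities.

For the uniform prior, $\mathrm{KL}_D=\kappa_qA_D(\kappa_q)-\log Z_D(\kappa_q)$. This is asymptotic to $\kappa_q^2/(2D)$ as $\kappa_q\to0$, and to $\frac{D-1}2\log\kappa_q$ as $\kappa_q\to\infty$. ∎

**Theorem 2.** *For $a,\kappa>0$, $M_d(\mu,\kappa)$ converts to $M_{d+1}(\bar\mu,a)$ if and only if $a\le\kappa$.*

*Proof.* Necessity was noted in Section 2.2. Let $a\le\kappa$, let $W$ be Brownian motion in $\mathbb R^{d+1}$ started at $0$, and let $V$ be its first $d$ coordinates. Let $S$ and $T$ be the first times at which $|W|=a$ and $|V|=\kappa$, so that $S\le T$. By rotational symmetry, $W_S/a$ is uniform and independent of $S$, and $V_T/\kappa$ is uniform and independent of $T$.

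Now give $W$ the drift $\bar\mu$. By Girsanov's theorem, the likelihood ratios of the paths stopped at $S$ and $T$ are $e^{\bar\mu\cdot W_S-S/2}$ and $e^{\mu\cdot V_T-T/2}$. Hence $W_S/a\sim M_{d+1}(\bar\mu,a)$ and $V_T/\kappa\sim M_d(\mu,\kappa)$. The second ratio involves $\mu$ only through $V_T$. The conditional law of $W_S$ given $V_T$ is therefore free of $\mu$, and it is the required kernel. ∎

By data processing, a null dimension never increases the KL-divergence between VMF mixtures with a common concentration. It is essential for a conversion that the concentration be known.

**Proposition 1.** *In neither direction can a kernel turn a fixed finite number of independent samples from one model into one sample from the other, for all $\theta=\kappa\mu$ in a nonempty open subset of $\mathbb R^d$.*

*Proof.* Let $D$ and $D'$ be the source and target dimensions, and suppose that $j$ samples suffice. For every Borel set $E$ there is then an entire function $\Phi_E$ with
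$$Z_{D'}(|\theta|)\,\Phi_E(\theta)=Z_D(|\theta|)^j\int_Ee^{\theta\cdot(y_1,\dots,y_d)}\sigma_{D'}(dy).$$
Both sides are entire in $\theta$, so the identity holds on $\mathbb C^d$. Take $\theta=(it,0,\dots,0)$, where $t>0$ is a zero of $J_{D'/2-1}$ but not of $J_{D/2-1}$. Such a $t$ exists because the large zeros of these functions differ by $\pi/4+o(1)$ modulo $\pi$. We obtain $\int_Ee^{ity_1}\sigma_{D'}(dy)=0$ for all $E$, which is impossible. ∎

## 4 Removing a Null Dimension

### 4.1 General Case

For $\kappa>0$, define
$$\kappa^*=\sup\{a\ge0:\ M_{d+1}(\bar\mu,\kappa)\text{ converts to }M_d(\mu,a)\}.$$

For $Y\in S^d$ write $\kappa(Y_1,\dots,Y_d)=RX$, with $0\le R\le\kappa$ and $X\in S^{d-1}$. If $Y$ is uniform, then $X$ is uniform and independent of $R$, whose law is
$$\nu(dr)=\omega\,\frac{(r/\kappa)^d}{\sqrt{1-r^2/\kappa^2}}\,\frac{dr}r,\qquad \omega=\frac{2\Gamma(m+\frac12)}{\sqrt\pi\,\Gamma(m)}\in[1,d].\tag{10}$$
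In particular $Z_{d+1}(\kappa)=\int Z_d\,d\nu\le Z_d(\kappa)$. If instead $Y\sim M_{d+1}(\bar\mu,\kappa)$, then $R$ has the law
$$\eta(dr)=Z_d(r)\,\nu(dr)/Z_{d+1}(\kappa),$$
and $X\sim M_d(\mu,r)$ given $R=r$. A null dimension thus amounts to a random, observed concentration $R$. The difficulty is that $R$ may fall below the target $a$. We first derive a necessary condition and a sufficient condition for a conversion.

**Lemma 2.** *If $M_{d+1}(\bar\mu,\kappa)$ converts to $M_d(\mu,a)$, then*
$$N(a):=\frac{Z_d(a)}{Z_{d+1}(\kappa)}\int_0^\kappa\frac{g_{m-1}(\kappa+r)}{g_{m-1}(\kappa+a)}\,\nu(dr)\le1.$$

*Proof.* Apply the kernel to a uniform $Y$, and let $\Lambda$ be the joint law of $z=RX$ and the output $x$. For every $\mu$ and every polynomial $\phi$, the hypothesis gives
$$\frac1{Z_{d+1}(\kappa)}\int e^{\mu\cdot z}\phi(\mu\cdot x)\,d\Lambda=\frac1{Z_d(a)}\int e^{a\mu\cdot x}\phi(\mu\cdot x)\,\sigma_d(dx).$$
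Averaging over $\mu$, with $U(z,x)=\int e^{\mu\cdot z}\phi(\mu\cdot x)\,\sigma_d(d\mu)$, we get
$$\frac1{Z_{d+1}(\kappa)}\int U(z,x)\,d\Lambda=\frac1{Z_d(a)}\int U(ax,x)\,\sigma_d(dx).\tag{11}$$

Take $\phi$ to be the Gegenbauer polynomial $C_k^{m-1}$, or the Chebyshev polynomial $T_k$ if $d=2$. By the Funk–Hecke formula, $U$ is a nonzero multiple of
$$|z|^{1-m}I_{m-1+k}(|z|)\,\phi(x\cdot z/|z|).$$
For $L>\kappa$, the addition theorem of Graf and Gegenbauer [12, §§11.3, 11.41] expands $g_{m-1}(|z+Lx|)$ as a series in these functions, converging uniformly for $|z|\le\kappa$ and $|x|=1$. So (11) also holds for $U(z,x)=g_{m-1}(|z+Lx|)$.

For this choice $U(ax,x)=g_{m-1}(L+a)$, and $U(z,x)\ge g_{m-1}(L+|z|)$ because $g_{m-1}$ decreases. Letting $L\downarrow\kappa$ proves the lemma. ∎

**Lemma 3.** *Let $0<a<b<\kappa$ and $w=\eta[b,\kappa]$. Suppose that for all $x,y\in S^{d-1}$,*
$$\frac{Z_d(a)}{Z_{d+1}(\kappa)}\int_0^a\frac{P_b(rx,y)}{P_b(ax,y)}\,\nu(dr)\le w.\tag{12}$$
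*Then $M_{d+1}(\bar\mu,\kappa)$ converts to $M_d(\mu,a)$.*

*Proof.* The samples with large $R$ will cancel the error made on the samples with small $R$. Put $p=\eta[0,a)$ and
$$k=\frac1w\Big[(w+p)\,\ell_{b,a}-\int_0^a\ell_{b,r}\,\eta(dr)\Big].$$
This kernel integrates to one, and it is nonnegative by (8) and (12). Given $(R,X)$, proceed as follows.

- If $R<a$, output $X$.
- If $a\le R<b$, lower $X$ from $R$ to $a$.
- If $R\ge b$, lower $X$ from $R$ to $b$, and then apply $k$.

With $G=\int_0^aM_d(\mu,r)\,\eta(dr)$, the output has the law
$$G+(1-p-w)M_d(\mu,a)+\big[(w+p)M_d(\mu,a)-G\big]=M_d(\mu,a).\qquad∎$$

The two conditions nearly coincide, uniformly in $d$ and $\kappa$.

**Theorem 3.** *Let $d\ge2$, $\kappa>0$ and $n=d+\kappa$. With $\beta$ as in (3), the equation*
$$\int_{a}^\kappa\beta(t)\,dt=\int_0^{a}\Big(\beta(\kappa+t)-\frac dt\Big)_+dt\tag{13}$$
*has a unique root $a=\hat\kappa$ in $(0,\kappa]$, and*
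$$|\kappa^*-\hat\kappa|\le\frac{8\log(6n)}{n}\,\kappa .$$
*The fraction $\hat\kappa/\kappa$ depends only on $\kappa/d$. It equals $1$ for $\kappa/d\le1/\sqrt2$, is strictly decreasing beyond that point, and tends to $1/2$ as $\kappa/d\to\infty$.*

*Proof.* Put $f(t)=\beta(\kappa+t)-d/t$ and $\Psi(a)=\int_a^\kappa\beta-\int_0^af_+$.

*The root.* By (3), $f<1<\beta$, so $\Psi(\kappa/2)>0\ge\Psi(\kappa)$. Also
$$\Psi'\le-\beta(\kappa)\le-n/(2\kappa).\tag{14}$$
Thus the root exists, is unique, and exceeds $\kappa/2$. Applying the increasing map $x\mapsto x-1/x$ to $\beta(\kappa+t)$ and to $d/t$ shows that
$$f(t)>0\iff t^2(\kappa+t)>d^2\kappa.$$
So $f$ changes sign once, from negative to positive, at some $r_0>0$. Moreover $\hat\kappa=\kappa$ exactly when $r_0\ge\kappa$, that is, when $2\kappa^2\le d^2$.

Treating $d$ as a positive real number, (13) is invariant under a common scaling of $(a,\kappa,d)$. Since $0<\partial_d\beta(s)<1/s$, the value $\Psi(a)$ strictly increases with $d$ for fixed $a<\kappa$, which gives the monotonicity. As $d\to0$ with $\kappa$ fixed, $\Psi(a)\to\kappa-2a$, which gives the limit $1/2$.

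*An integral estimate.* For $0<a\le\kappa$ let
$$Q(a)=\frac{Z_d(a)}{Z_d(\kappa)}\int_0^a\exp\Big(\int_r^a\beta(\kappa+t)\,dt\Big)\nu(dr).$$
We claim that
$$\frac a{\kappa d}\,e^{-\Psi(a)}\le Q(a)\le\frac52\,n^2e^{-\Psi(a)}.\tag{15}$$
By (10),
$$Q(a)=\omega\exp\Big(-\int_a^\kappa\big(A_d(t)+d/t\big)dt\Big)\,\mathcal J,\qquad \mathcal J=\int_0^a\frac{\exp\int_r^af}{\sqrt{1-r^2/\kappa^2}}\,\frac{dr}r.$$
By (7), the first exponential lies between $(a/\kappa)e^{-\int_a^\kappa\beta}$ and $e^{-\int_a^\kappa\beta}$. Let $F=\int_0^af_+$. Restricting to $r<r_*=\min(r_0,a)$ and using $f\ge-d/t$,
$$\mathcal J\ge e^F\int_0^{r_*}(r/r_*)^d\,\frac{dr}r=\frac{e^F}d.$$
For the upper bound let $r_1=\min(a,\kappa/n)$. For $t\le r_1$ we have $\beta(\kappa+t)\le n/\kappa\le1/t$, and so $f(t)\le-1/t$. Hence $r^{-1}\exp\int_r^af$ is at most $e^F/r_1$ on $(0,r_1)$, and at most $e^Fn/\kappa$ on $(r_1,a)$. This gives $\mathcal J\le\frac\pi2(1+n)e^F\le\frac52ne^F$, and (15) follows.

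*Upper bound on $\kappa^*$.* Suppose that a conversion exists for some $a\in(\hat\kappa,\kappa]$. By (4), for $r\le a$,
$$\frac{g_{m-1}(\kappa+r)}{g_{m-1}(\kappa+a)}\ge\frac14\exp\int_r^a\beta(\kappa+t)\,dt.$$
So $Q(a)\le4N(a)\le4$ by Lemma 2. Since $a>\kappa/2$, (15) gives $-\Psi(a)\le\log(8d)$. Then (14) gives $a-\hat\kappa\le2\kappa\log(8d)/n$, which is within the stated bound.

*Lower bound on $\kappa^*$.* Take $a=\hat\kappa-8\kappa\log(6n)/n$, which we may assume is positive, and $b=\kappa(1-1/n)$. Then $b\ge\kappa/2$ and $b-a\ge\kappa/n$. By (14), $\Psi(a)\ge4\log(6n)$. We now check (12).

Fix $x,y$, and put $u=x\cdot y$ and $s_t=|tx-by|$. For $0\le t<b$ we have $s_t\le b+t$ and
$$\partial_t\log s_t=\frac1{b+t}-\frac{b(b-t)(1+u)}{(b+t)s_t^2}\le\frac1{b+t}.$$
Using (4) and the monotonicity of $s\beta(s)$,
$$-\partial_t\log g_m(s_t)\le\frac{s_t\beta(s_t)+2}{b+t}\le\beta(b+t)+\frac2{b+t}.\tag{16}$$
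Also $\int_r^a[\beta(b+t)-\beta(\kappa+t)]\,dt\le(\kappa-b)\beta(b)\le2$, and (1) gives $g_{m-2}\le s^2g_m$. So for $r\le a$,
$$\begin{aligned}
\frac{P_b(rx,y)}{P_b(ax,y)}&\le\frac{b^2-r^2+s_r^2}{b^2-a^2}\,\frac{g_m(s_r)}{g_m(s_a)}&&\text{(by Lemma 1)}\\
&\le\frac{2b}{b-a}\cdot4\exp\int_r^a\beta(b+t)\,dt&&\text{(by (16))}\\
&\le8e^2n\exp\int_r^a\beta(\kappa+t)\,dt.
\end{aligned}$$
On the other side of (12), since $A_d<1$ and $\kappa-b\le1$,
$$wZ_{d+1}(\kappa)\ge Z_d(b)\,\nu[b,\kappa]\ge\frac{Z_d(\kappa)}e\cdot\frac{(1-1/n)^{d-1}}n\ge\frac{Z_d(\kappa)}{e^2n}.$$
The ratio of the left side of (12) to $w$ is therefore at most $8e^4n^2Q(a)$. By (15) this is at most $20e^4/6^4<1$, and Lemma 3 applies. ∎

### Special case: large concentration

In a fixed dimension, Lemma 2 identifies the threshold down to its constant term.

**Theorem 4.** *For fixed $d\ge2$, as $\kappa\to\infty$,*
$$\kappa^*=\frac\kappa2+\frac{2d-1}4\log\kappa-\frac14\log\frac{2\cdot3^{d-1}\,((d-1)!)^2}{\pi}+o(1).$$

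*Proof.* Let $a$ be the right side with $o(1)$ replaced by a fixed $\delta\ne0$. By (1) and (10),
$$\int g_{m-1}(\kappa+r)\,\nu(dr)\sim\omega\,(d-1)!\,\kappa^{-d}g_{m-1}(\kappa).$$
Together with (1), (5) and $a\sim\kappa/2$, this gives
$$N(a)\sim\sqrt{2/\pi}\;3^{(d-1)/2}(d-1)!\;\kappa^{1/2-d}e^{2a-\kappa}=e^{2\delta}.$$
The function $N$ is increasing, so for $\delta>0$ Lemma 2 gives $\kappa^*\le a$ for large $\kappa$.

Now let $\delta<0$ and $b=\kappa-\log\kappa$. Then $1-w\le Z_d(b)/Z_{d+1}(\kappa)=O(\kappa^{-1/2})$. By Lemma 3 it suffices to prove that, uniformly in $x$, $y$ and $r\le a$,
$$\frac{P_b(rx,y)}{P_b(ax,y)}\le(1+o(1))\,\frac{g_{m-1}(\kappa+r)}{g_{m-1}(\kappa+a)}.\tag{17}$$

Let $|z|\le2b/3$, so that $s=|z-by|\in[b/3,5b/3]$. By (1), uniformly in $z$ and $y$,
$$H(z,y)\sim\sqrt{2\pi}\,\lambda b\,(b-z\cdot y)\,s^{-(d+1)/2}e^{-s}.\tag{18}$$
For $z=tx$ we have $|z-by|=|bx-ty|$, so replacing $y$ by $\xi$ changes $s$ by at most $\frac23b|\xi-y|$. Hence $H(z,\xi)\le CH(z,y)e^{\frac23b|\xi-y|}$, with $C$ depending only on $d$. As $P_b\le H$, the subtracted term in (9) is at most
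$$C\lambda H(z,y)\int e^{\frac23b|\xi-y|}g_{m-2}(b|\xi-y|)\,\sigma_d(d\xi)=O(b^{d-2}\,b^{1-d})\,H(z,y).$$
So (18) also holds with $P_b$ in place of $H$.

With $u$ and $s_t$ as in the previous proof, the left side of (17) is therefore $(1+o(1))\exp\int_r^aD(t,u)\,dt$, where
$$D(t,u)=-\partial_t\log\big[(b-tu)\,s_t^{-(d+1)/2}e^{-s_t}\big]=\partial_ts_t+b^{-1}E(t/b,u).$$
Here $E$ is smooth on $[0,\frac23]\times[-1,1]$ and does not depend on $b$. Since
$$\partial_u\partial_ts_t=-b^2(b-tu)/s_t^3\le-9/125,$$
$D(t,u)$ is largest at $u=-1$ once $b$ is large. There $s_t=b+t$, and
$$\exp\int_r^aD(t,-1)\,dt=\Big(\frac{b+a}{b+r}\Big)^{(d-1)/2}e^{a-r}.$$
By (1) and $b\sim\kappa$, this proves (17). ∎

For example, consider a Fisher sample on $S^2$ whose mean direction lies on the equator. It can be turned into a von Mises sample on that circle up to concentration
$$\frac\kappa2+\frac34\log\kappa-\frac14\log\frac6\pi+o(1).$$

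The factor $1/2$ comes from the tails. With probability about $e^{-\kappa}$ the sample lands near a pole and carries almost no information about $\mu$, whereas the target density at $-\mu$ is about $e^{-2a}$. Total variation barely detects this event. For fixed $d$ and $a=(1-\varepsilon)\kappa$, simply lowering whenever $R\ge a$ has error at most $\eta[0,a)$, which is exponentially small. The loss matters when the distribution must be correct in its tails as well.

## 5 Conclusions

A null dimension multiplies the KL-divergence between two VMF distributions by a factor between $d/(d+1)$ and $d/(d-1)$. For samples of known concentration it can be added exactly at no cost. Removing it is asymptotically free up to $\kappa=d/\sqrt2$, and costs half of the concentration when $\kappa\gg d$. We have not found a closed form for $\kappa^*$ at fixed $d$ and $\kappa$.
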